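\documentclass[pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\Hp}{H_\alpha^{\operatorname{pure}}}
\allowdisplaybreaks

\begin{document}

\title{Uncomputability of the R\'enyi entropy of a quantum channel\\ at orders between zero and one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The R\'enyi entropy of a quantum channel is defined by optimizing a sandwiched R\'enyi relative entropy over input states with a reference system of arbitrary size. For orders $\alpha\geq1/2$, data processing makes this a finite-dimensional problem, and the entropy is known to be additive. Here we determine how much of this theory extends to $0<\alpha<1/2$. The same formula still defines an additive function that satisfies the three axioms for a channel entropy used by Gour and Wilde, although it is no longer monotone under every uniformity preserving superchannel. Our main result is that this function is uncomputable. For each fixed rational $\alpha\in(0,1/2)$, the halting problem reduces to deciding whether a finite-dimensional channel with a rational Choi matrix has entropy at most $-1$ or at least $+1$. It follows that, at these orders, no computable bound on the size of the reference system suffices even for an approximation, and that the entropy can exceed the rate of probabilistic merging that it equals for states. If only pure inputs are allowed, then the entropy becomes computable, but it is undecidable whether it is additive on the tensor powers of a given channel. The proof encodes the nonlocal games from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ in channels that apply one of finitely many diagonal filters.
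\end{abstract}

\maketitle

\section{Introduction}

The R\'enyi entropy of a quantum state $\rho_A$ is given by \cite{Renyi61}
\begin{equation}
H_\alpha(A)_\rho\equiv\frac{1}{1-\alpha}\log_2\Tr\{\rho_A^\alpha\},\qquad\alpha\in(0,1)\cup(1,\infty).
\end{equation}
It is additive and easy to evaluate at every order. Every order is also needed in entanglement concentration, with the small orders governing protocols that succeed with very small probability \cite{HKMMW03}. Nothing special happens to this function at $\alpha=1/2$.

Gour and Wilde extended it from states to channels \cite{GW21} (see also \cite{Yuan19} for the von Neumann case). Their construction compares a channel with the completely randomizing channel $\mathcal{R}_{A\to B}(X)\equiv\Tr\{X\}\pi_B$, where $\pi_B$ is maximally mixed, by means of the sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14}
\begin{equation}
D_\alpha(\rho\Vert\sigma)\equiv\frac{1}{\alpha-1}\log_2\Tr\left\{\left(\sigma^{(1-\alpha)/2\alpha}\rho\,\sigma^{(1-\alpha)/2\alpha}\right)^\alpha\right\}.
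\end{equation}

\begin{definition}[R\'enyi entropy of a channel]\label{def:entropy}
For a quantum channel $\N_{A\to B}$ between finite-dimensional systems, let
\begin{equation}
H_\alpha(\N)\equiv\log_2|B|-\sup_{\rho_{RA}}D_\alpha(\N_{A\to B}(\rho_{RA})\Vert\mathcal{R}_{A\to B}(\rho_{RA})),
\end{equation}
where $\rho_{RA}$ ranges over all states and $R$ over all finite-dimensional systems. Let $\Hp(\N)$ denote the same expression with $\rho_{RA}$ restricted to be pure.
\end{definition}

This definition was adopted in \cite{GW21} for $\alpha\geq1/2$, which is the range in which $D_\alpha$ obeys data processing \cite{FL13,BFT17}. In that range $H_\alpha=\Hp$, and a reference system with $|R|=|A|$ suffices. For $\alpha>1$, it was shown in \cite{GW21} that $H_\alpha$ satisfies the three axioms of \cite{Gour19}: non-decrease under random unitary superchannels, additivity, and normalization. Additivity comes from the multiplicativity of completely bounded norms \cite{DJKR06}, which Li and Xu recently extended to quasi-norms of order $\alpha\in[1/2,1)$ \cite{LX26}. It was also observed in \cite{GW21} that the von Neumann entropy of a channel is easy to calculate, being a convex optimization.

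Since the axioms do not mention data processing, one can ask whether the restriction to $\alpha\geq1/2$ is really needed. We find that the axioms hold without it, but that every means of calculating the entropy is lost. For each fixed $\alpha\in(0,1/2)$, no algorithm approximates $H_\alpha(\N)$ from a description of $\N$. Thus the bound $|R|\leq|A|$ does not merely deteriorate below one half: for rational $\alpha$ in this range, it has no computable replacement.

The paper proceeds as follows. In Section~\ref{sec:properties}, we express $H_\alpha$ in terms of a complementary channel and verify the axioms for all $\alpha\in(0,1)$. Section~\ref{sec:main} states the uncomputability theorem and derives its consequences for the size of the reference system, for the additivity of $\Hp$, and for channel merging. In Section~\ref{sec:examples}, we introduce the channels on which the theorem rests and explain why the threshold is one half. A small member of this family shows that monotonicity under all uniformity preserving superchannels, proved in \cite{GW21} for $\alpha\geq1/2$, fails at every lower positive order. Section~\ref{sec:conclusion} lists some open questions, and Appendix~\ref{app:proof} contains the proof of the main theorem.

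\textit{Note on related work}---Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY20}, which we use as a black box. Nonlocal games have been encoded in channels before, in order to study entanglement-assisted multiple access channels \cite{LALS20} and one-shot zero-error communication \cite{BMZ26}. Capacities of channels with memory are also known to be uncomputable \cite{EP18}. The quantity considered here is an additive entropy of a single use of a point-to-point channel, and its definition involves no separated players. The complexity of Schatten norms of channels, and of their completely bounded versions, was studied for orders at least one in \cite{KFR25}. Our undecidability result for additivity may be contrasted with the single-copy criteria for the additivity of other optimized relative entropies in \cite{BRT25,XF26}.

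\section{R\'enyi entropy of a quantum channel at orders below one}\label{sec:properties}

Throughout this section, $\alpha\in(0,1)$. It is convenient to allow maps that do not preserve the trace. For a completely positive map $\G_{A\to B}$, define
\begin{equation}\label{eq:Q}
Q_\alpha(\G)\equiv\inf_{\rho_{RA}}\Tr\left\{\left(\rho_R^{(1-\alpha)/2\alpha}\,\G_{A\to B}(\rho_{RA})\,\rho_R^{(1-\alpha)/2\alpha}\right)^\alpha\right\}.
\end{equation}
Since $\mathcal{R}(\rho_{RA})=\rho_R\otimes\pi_B$, every channel satisfies
\begin{equation}\label{eq:H-Q}
H_\alpha(\N)=\frac{1}{1-\alpha}\log_2Q_\alpha(\N).
\end{equation}
We write $\Vert X\Vert_p\equiv(\Tr\{|X|^p\})^{1/p}$ and use two standard facts \cite{Bhatia97}. First, $X\mapsto\Tr\{X^\alpha\}$ is monotone and concave on positive semi-definite operators, so that it does not decrease under a pinching. Second, H\"older's inequality $\Vert XY\Vert_r\leq\Vert X\Vert_p\Vert Y\Vert_{p'}$ holds for all positive exponents with $1/r=1/p+1/p'$. Negative powers of an operator are taken on its support.

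\subsection{Alternate representation for the R\'enyi entropy of a channel}

Write $\G(X)=\Tr_E\{VXV^\dag\}$ for an operator $V_{A\to BE}$, and let $\G^c(X)\equiv\Tr_B\{VXV^\dag\}$ be the complementary map.

\begin{proposition}\label{prop:alt}
For every completely positive map $\G_{A\to B}$,
\begin{equation}\label{eq:alt}
Q_\alpha(\G)=\inf_{X_{AF}}\frac{\Tr\{[\G^c_{A\to E}(X_{AF})]^\alpha\}}{\Tr\{X_{AF}^\alpha\}},
\end{equation}
where $F$ ranges over finite-dimensional systems and $X_{AF}$ over non-zero positive semi-definite operators. Restricting \eqref{eq:Q} to pure states amounts to taking $F$ trivial, and restricting it to $|R|\leq r$ amounts to requiring that $X_{AF}$ have rank at most $r$.
\end{proposition}

\begin{proof}
Let $|\psi\rangle_{RAF}$ purify $\rho_{RA}$, and set $|\xi\rangle\equiv\rho_R^{(1-\alpha)/2\alpha}|\psi\rangle$. By the Schmidt decomposition, the marginal of $|\xi\rangle$ on $AF$ is $X\equiv\psi_{AF}^{1/\alpha}$, and so $\Tr\{X^\alpha\}=1$. The marginal of $V|\xi\rangle$ on $RB$ is the operator raised to the power $\alpha$ in \eqref{eq:Q}, and its marginal on $EF$ is $\G^c(X)$. These two have the same non-zero eigenvalues. Conversely, every $X$ with $\Tr\{X^\alpha\}=1$ arises in this way from a purification of the state $X^\alpha$ in which $|R|$ is the rank of $X$.
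\end{proof}

\begin{remark}\label{rem:finite}
Suppose that $\alpha$ is computable. For a channel with a rational Choi matrix, both restricted quantities can then be computed to any precision. Indeed, each is the minimum of a computable continuous function on a sphere of known dimension: one takes $X=\Tr_R\{|\xi\rangle\langle\xi|\}$ for a unit vector $|\xi\rangle_{RAF}$, with $(|R|,|F|)=(|A|,1)$ or $(r,r|A|)$, and both traces in \eqref{eq:alt} are then at least one. In particular, $H_\alpha$ is computable for computable $\alpha\in[1/2,1)$.
\end{remark}

\subsection{Properties of the R\'enyi entropy of a channel}

\subsubsection{Non-decrease under the action of a random unitary superchannel}

\begin{proposition}\label{prop:monotone}
Let $\N'=\sum_xp(x)\,\mathcal{V}^x\circ\N\circ\mathcal{U}^x$, where $p$ is a probability distribution, each $\mathcal{U}^x$ is a channel, and each $\mathcal{V}^x$ is a unitary channel. Then $H_\alpha(\N')\geq H_\alpha(\N)$.
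\end{proposition}

\begin{proof}
By concavity and unitary invariance, the trace in \eqref{eq:Q} for $\N'$ and $\rho_{RA}$ is at least the average of the traces for $\N$ and the states $\mathcal{U}^x(\rho_{RA})$. Each of these is at least $Q_\alpha(\N)$.
\end{proof}

\subsubsection{Additivity}

\begin{proposition}[Additivity]\label{prop:additive}
For all channels $\N_1$ and $\N_2$, we have $H_\alpha(\N_1\otimes\N_2)=H_\alpha(\N_1)+H_\alpha(\N_2)$.
\end{proposition}

\begin{proof}
We apply the two channels one after the other, as is done for completely bounded norms in \cite{DJKR06}. Use \eqref{eq:alt} first for $\N_1$ with auxiliary system $E_2F$ and then for $\N_2$ with auxiliary system $A_1F$. For every $X_{A_1A_2F}\geq0$, this gives
\begin{equation}
\Tr\{[(\N_1^c\otimes\N_2^c)(X)]^\alpha\}\geq Q_\alpha(\N_1)\Tr\{[\N_2^c(X)]^\alpha\}\geq Q_\alpha(\N_1)Q_\alpha(\N_2)\Tr\{X^\alpha\}.
\end{equation}
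The opposite inequality for $Q_\alpha$ follows by taking $X$ to be a tensor product.
\end{proof}

\subsubsection{Reduction to states and normalization}

\begin{proposition}\label{prop:states}
A channel that replaces its input with a state $\sigma_B$ has entropy $H_\alpha(B)_\sigma$. The identity channel on $A$ has entropy $-\log_2|A|$.
\end{proposition}

\begin{proof}
For the replacer channel, the trace in \eqref{eq:Q} is $\Tr\{(\rho_R^{1/\alpha}\otimes\sigma_B)^\alpha\}=\Tr\{\sigma_B^\alpha\}$. The identity channel has complement $\Tr_A$. Averaging over unitaries on $A$ gives $\Tr\{X_{AF}^\alpha\}\leq\Tr\{(\pi_A\otimes X_F)^\alpha\}=|A|^{1-\alpha}\Tr\{X_F^\alpha\}$, with equality for $X=I$. Hence $Q_\alpha=|A|^{\alpha-1}$.
\end{proof}

The last three propositions show that $H_\alpha$ satisfies the axioms of \cite{Gour19} for all $\alpha\in(0,1)$.

\subsubsection{Direct sums and completion to a channel}

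We need two further constructions. The direct sum $\G_0\oplus\G_1$ maps $A_0\oplus A_1$ to $B_0\oplus B_1$ by discarding the off-diagonal blocks of its input and applying $\G_0$ and $\G_1$ to the diagonal blocks. Next, let $\kappa>0$ satisfy $\kappa\Tr\{\G(\rho)\}\leq1$ for all states $\rho$, and let $\pi_d$ be the maximally mixed state of dimension $d$. We define the channel
\begin{equation}\label{eq:completion}
\G^{\kappa,d}(X)\equiv\left[\kappa\,\G(X)\otimes\pi_d\right]\oplus\left[\Tr\{X\}-\kappa\Tr\{\G(X)\}\right]|e\rangle\langle e|,
\end{equation}
where $|e\rangle$ is an additional erasure symbol.

\begin{proposition}\label{prop:constructions}
We have $Q_\alpha(\G_0\oplus\G_1)=\min\{Q_\alpha(\G_0),Q_\alpha(\G_1)\}$, and the same holds for the restriction to pure inputs. Furthermore,
\begin{equation}\label{eq:completion-bounds}
\kappa^\alpha d^{1-\alpha}Q_\alpha(\G)\leq Q_\alpha(\G^{\kappa,d})\leq\kappa^\alpha d^{1-\alpha}Q_\alpha(\G)+1.
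\end{equation}
\end{proposition}

\begin{proof}
A complement of $\G_0\oplus\G_1$ is $\G_0^c\oplus\G_1^c$. The numerator in \eqref{eq:alt} is therefore a sum over the two diagonal blocks of $X$, and by pinching the denominator is at most the corresponding sum. This bounds the ratio below by the minimum, and operators supported in one block give the opposite inequality.

For \eqref{eq:completion-bounds}, we use \eqref{eq:Q}. The first block of \eqref{eq:completion} contributes $\kappa^\alpha d^{1-\alpha}$ times the trace for $\G$. The second block is an operator on $R$ between $0$ and $\rho_R$, and so its contribution lies in $[0,1]$.
\end{proof}

\section{Uncomputability}\label{sec:main}

We call a channel \textit{rational} if its Choi matrix has rational entries, and we present it to an algorithm by listing them. In the theorem and its three corollaries, $\alpha$ is a fixed computable number in $(0,1/2)$, for instance a rational one.

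\begin{theorem}\label{thm:main}
For each computable $\alpha\in(0,1/2)$, there is an algorithm that takes a Turing machine and outputs a rational channel $\N$ such that
\begin{equation}
H_\alpha(\N)\leq-1\ \text{ if the machine halts,}\qquad H_\alpha(\N)\geq1\ \text{ if it does not.}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. By Remark~\ref{rem:finite}, the theorem is false at $\alpha=1/2$. If $\alpha$ is not computable, then $H_\alpha$ is uncomputable for a trivial reason: its value on the state $\operatorname{diag}(1/3,2/3)$ determines $\alpha$.

\subsection{Approximation and the size of the reference system}

\begin{corollary}\label{cor:approx}
No algorithm performs any one of the following tasks for all rational channels $\N_{A\to B}$:
\begin{enumerate}
\item approximate $H_\alpha(\N)$ to within $f(\lceil\log_2|A||B|\rceil)$, where $f:\mathbb{N}\to\mathbb{N}$ is any fixed computable function with $f(m)/m\to0$;
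\item output an integer $r$ such that imposing $|R|\leq r$ in Definition~\ref{def:entropy} changes the entropy by at most one;
\item list rational numbers whose supremum is $H_\alpha(\N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\N$ be the channel from Theorem~\ref{thm:main}. For the first task, find $n$ such that $f(\lceil n\log_2|A||B|\rceil)<n$. By additivity, the sign of the estimate of $H_\alpha(\N^{\otimes n})$ decides whether the machine halts. For the second, the restricted entropy would be at most zero for a halting machine and at least one otherwise, and it is computable by Remark~\ref{rem:finite}. For the third, the list would contain a positive number exactly when the machine does not halt, so that the non-halting machines would be recursively enumerable.
\end{proof}

The third statement rules out, for example, any computable hierarchy of semi-definite programs that converges to $H_\alpha$ from below.

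\subsection{Additivity for pure inputs is undecidable}

One might try to avoid these conclusions by adopting $\Hp$ as the definition. Additivity then fails, and one cannot decide for which channels it does.

\begin{corollary}\label{cor:pure}
No algorithm decides, given a rational channel $\mathcal{M}$, whether $\Hp(\mathcal{M}^{\otimes n})=n\Hp(\mathcal{M})$ for all $n$.
\end{corollary}

\begin{proof}
We show how such an algorithm would solve the halting problem. Let $\N$ be the channel from Theorem~\ref{thm:main}. Let $\mathcal{D}$ be the channel that discards a qubit, which has entropy zero and whose complement is the identity. Compute $\Hp(\N\otimes\mathcal{D})$ to within $1/4$. If the estimate is below $1/2$, then $H_\alpha(\N)=H_\alpha(\N\otimes\mathcal{D})<1$, and the machine halts.

Otherwise, let $\mathcal{M}\equiv(\N\oplus\operatorname{id}_1)\otimes\mathcal{D}$, where $\operatorname{id}_1$ is the channel on a one-dimensional system. Then $\Hp(\mathcal{M})=0$ by Proposition~\ref{prop:constructions}. If the machine does not halt, then also $H_\alpha(\mathcal{M})=0$, and hence
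\begin{equation}
0=H_\alpha(\mathcal{M}^{\otimes n})\leq\Hp(\mathcal{M}^{\otimes n})\leq n\Hp(\mathcal{M})=0
\end{equation}
for all $n$. If it halts, then there is an $X_{AF}$ for which the ratio in \eqref{eq:alt} for $\N$ is below one, with $F$ consisting of some number $n$ of qubits. Send $A$ to the summand $\N$ in the first use of $\mathcal{M}$, select the summand $\operatorname{id}_1$ in the other $n-1$ uses, and let $F$ be the $n$ discarded qubits. This input has no auxiliary system and gives the same ratio. Thus $\Hp(\mathcal{M}^{\otimes n})<0$, and additivity fails.
\end{proof}

\subsection{Probabilistic channel merging}

The von Neumann entropy of a channel is the optimal entanglement gain in quantum channel merging \cite{GW21}. For states, the R\'enyi entropies of order below one describe a probabilistic form of this task, which we now formulate for channels.

Bob and Eve receive the outputs $B^n$ and $E^n$ of $n$ uses of an isometric extension of $\N$, and they share a maximally entangled state of Schmidt rank $K$. An $(n,K,L,p)$ protocol consists of finitely many rounds of local operations and classical communication (LOCC), each with finitely many outcomes. For every input, it declares success with probability $p>0$. Upon success, Bob's systems have been transferred exactly to Eve, with all correlations with a reference preserved, and the parties share a maximally entangled state of Schmidt rank $L$. Define
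\begin{equation}
C_\alpha(\N)\equiv\sup\frac1n\left[\log_2\frac{L}{K}-\frac{\alpha}{1-\alpha}\log_2\frac1p\right],
\end{equation}
with the supremum over all protocols. For a replacer channel, measuring the type of Bob's state attains $H_\alpha$ asymptotically, as in entanglement concentration \cite{HKMMW03}.

\begin{corollary}\label{cor:merging}
Every channel satisfies $C_\alpha(\N)\leq H_\alpha(\N)$. There is a rational channel with $C_\alpha(\N)\leq0$ and $H_\alpha(\N)\geq1$.
\end{corollary}

\begin{proof}
Let the input be a purification $\psi_{RA^nF}$ of a state $X_{A^nF}$. Place $R$ on Bob's side and $F$ on Eve's. The function $\Vert\cdot\Vert_\alpha$ is concave and unitarily invariant on states, and so its value on a marginal of a bipartite pure state does not increase on average under LOCC \cite{Vidal00}. Keeping only the successful branches, we obtain
\begin{equation}
\Vert(\N^c)^{\otimes n}(X)\Vert_\alpha\,K^{(1-\alpha)/\alpha}\geq p\,\Vert X\Vert_\alpha\,L^{(1-\alpha)/\alpha}.
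\end{equation}
Propositions~\ref{prop:alt} and \ref{prop:additive} now give $Q_\alpha(\N)^n\geq p^\alpha(L/K)^{1-\alpha}$, which is the first claim.

Fix a rational channel, the integers $n,K,L$, and bounds on the numbers of rounds, outcomes, and local dimensions. The existence of a protocol whose success probability is at least a given rational number is then a first-order statement about the reals, and so it is decidable \cite{Tarski51}. Consequently, the machines whose channel in Theorem~\ref{thm:main} has $C_\alpha>0$ are recursively enumerable. None of them halts, by the first claim. They cannot exhaust the non-halting machines, and any omitted one gives the desired channel.
\end{proof}

\begin{remark}
Computability returns at order zero. Read $X^0$ in \eqref{eq:alt} as the projection onto the support of $X$, and let $\{V_b\}_b$ be Kraus operators of $\N^c$. The ratio becomes $\dim(\sum_bV_bU)/\dim U$ for a subspace $U\subseteq A\otimes F$. Fix a basis $\{|l\rangle\}_l$ of $F$, and let $U_l\subseteq A$ consist of the coefficients of $|l\rangle$ in those vectors of $U$ that involve only $|1\rangle,\ldots,|l\rangle$. Then $\dim U=\sum_l\dim U_l$, and the corresponding spaces for $\sum_bV_bU$ contain $\sum_bV_bU_l$. Thus $F$ can be taken to be trivial, and the minimum, which has finitely many possible values, is computable by \cite{Tarski51}. It is a form of the shrunk subspace problem from the theory of non-commutative rank \cite{GGOW20}.
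\end{remark}

\section{Examples built from diagonal filters}\label{sec:examples}

\subsection{Bounds for controlled filters}

Let $\J$, $\Sset$, and $\Tset$ be finite sets that label bases of systems $J$, $S$, and $T$. Given vectors $g_s,f_t\in(-1,1)^{\J}$ for $s\in\Sset$ and $t\in\Tset$, define a completely positive map from $JS$ to $ST$ by
\begin{equation}\label{eq:filter}
\G(X)\equiv\sum_{j}K_j\langle j|X|j\rangle K_j\otimes\sum_t(1+f_t(j))|t\rangle\langle t|,\qquad K_j\equiv\sum_s(1+g_s(j))^{-1/2}|s\rangle\langle s|.
\end{equation}
This map measures $J$, applies a diagonal filter to $S$, and appends a classical register.

For $h\in\mathbb{R}^{\J}$, we write $\hat h\equiv\sum_jh(j)|j\rangle\langle j|_J\otimes I_F$. If $\Lambda=\{\Lambda_j\}_{j\in\J}$ is a positive operator-valued measure (POVM), we write $\Lambda(h)\equiv\sum_jh(j)\Lambda_j$. Finally, for a state $\tau$, a Hermitian operator $O$ with $\Vert O\Vert_\infty<1$, and $\theta>0$, let
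\begin{equation}
\varphi_\theta(\tau,O)\equiv\Tr\left\{\left(\tau^{1/2\theta}(I+O)\tau^{1/2\theta}\right)^\theta\right\}.
\end{equation}

\begin{proposition}\label{prop:filter}
Let $\alpha\in(0,1)$ and $\gamma\equiv\alpha/(1-\alpha)$. The map in \eqref{eq:filter} satisfies
\begin{equation}\label{eq:filter-lower}
Q_\alpha(\G)\geq\inf_{\tau_{JF}}\frac{\sum_t\varphi_\alpha(\tau,\hat f_t)}{\left[\sum_s\varphi_\gamma(\tau,\hat g_s)\right]^{1-\alpha}},
\end{equation}
where $\tau_{JF}$ ranges over states with $F$ of arbitrary finite dimension. If $\Lambda$ is a POVM on a finite-dimensional system with $\Lambda(g_s)=0$ for all $s$, and $\pi$ is the maximally mixed state of that system, then
\begin{equation}\label{eq:filter-upper}
Q_\alpha(\G)\leq|\Sset|^{\alpha-1}\sum_t\varphi_\alpha(\pi,\Lambda(f_t)).
\end{equation}
\end{proposition}

\begin{proof}
A dilation of $\G$ is $V|j,s\rangle=\sum_t\sqrt{(1+f_t(j))/(1+g_s(j))}\,|s,t\rangle_B|t,j\rangle_E$. Given $X_{JSF}\geq0$, define
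\begin{equation}
X_s\equiv\langle s|X|s\rangle,\qquad Z_s\equiv(I+\hat g_s)^{-1/2}X_s(I+\hat g_s)^{-1/2},\qquad Y\equiv\sum_sZ_s.
\end{equation}
Tracing out $B$ gives
\begin{equation}\label{eq:filter-complement}
\G^c(X)=\sum_t|t\rangle\langle t|\otimes(I+\hat f_t)^{1/2}\,Y\,(I+\hat f_t)^{1/2}.
\end{equation}

To prove \eqref{eq:filter-lower}, rescale $X$ so that $\tau\equiv Y^\alpha$ is a state. The numerator in \eqref{eq:alt} is then $\sum_t\varphi_\alpha(\tau,\hat f_t)$. The support of each $Z_s$ lies in that of $Y$, and the numbers $p_s\equiv\Tr\{Z_sY^{\alpha-1}\}$ sum to one. Since $1/2\alpha=1/2\gamma+1/2$ and $Y^{(1-\alpha)/2}=\tau^{1/2\gamma}$, H\"older's inequality gives
\begin{align}
\Tr\{X_s^\alpha\}&=\left\Vert(I+\hat g_s)^{1/2}Z_s^{1/2}\right\Vert_{2\alpha}^{2\alpha}\\
&\leq\left\Vert(I+\hat g_s)^{1/2}Y^{(1-\alpha)/2}\right\Vert_{2\gamma}^{2\alpha}\left\Vert Y^{(\alpha-1)/2}Z_s^{1/2}\right\Vert_2^{2\alpha}
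=\varphi_\gamma(\tau,\hat g_s)^{1-\alpha}\,p_s^\alpha.
\end{align}
By pinching and the scalar H\"older inequality,
\begin{equation}
\Tr\{X^\alpha\}\leq\sum_s\Tr\{X_s^\alpha\}\leq\Big[\sum_s\varphi_\gamma(\tau,\hat g_s)\Big]^{1-\alpha}.
\end{equation}

To prove \eqref{eq:filter-upper}, let $F$ be the system on which $\Lambda$ acts. The isometry $U\equiv\sum_j|j\rangle\otimes\Lambda_j^{1/2}$ satisfies $U^\dag\hat hU=\Lambda(h)$. Choose $X$ to be block diagonal in $s$, with
\begin{equation}
X_s=(I+\hat g_s)^{1/2}UU^\dag(I+\hat g_s)^{1/2}.
\end{equation}
Since $U^\dag(I+\hat g_s)U=I$, each block is a projection of rank $|F|$, and so $\Tr\{X^\alpha\}=|\Sset||F|$. Also $Y=|\Sset|UU^\dag$, so that by \eqref{eq:filter-complement} the numerator equals $|\Sset|^\alpha\sum_t\Tr\{(I+\Lambda(f_t))^\alpha\}$. The ratio of these two numbers is the right-hand side of \eqref{eq:filter-upper}.
\end{proof}

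The order $\gamma$ in the denominator of \eqref{eq:filter-lower} explains the threshold, because $\gamma<1$ exactly when $\alpha<1/2$. In that case $\varphi_\gamma(\tau,\cdot)$ is concave. If the vectors $g_s$ average to zero, then the denominator is largest when every $\hat g_s$ has vanishing compression to the support of $\tau$. The filters thus impose linear constraints on a POVM of unbounded dimension, while the numerator supplies an objective function that is approximately quadratic. This is enough to express the value of a nonlocal game.

\subsection{A uniformity preserving superchannel that lowers the entropy}

Recall from \cite{GW21} that a superchannel is uniformity preserving if it leaves the input and output dimensions unchanged and maps $\mathcal{R}$ to $\mathcal{R}$.

\begin{proposition}\label{prop:not-monotone}
For each $\alpha\in(0,1/2)$, there are a channel $\N$ and a uniformity preserving superchannel $\Theta$ such that $H_\alpha(\Theta(\N))<H_\alpha(\N)$.
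\end{proposition}

\begin{proof}
In \eqref{eq:filter}, take $\J=\Sset=\{0,1\}$, a single vector $f_t=0$, and $g_s(j)=(-1)^{s+j}\,24/25$. Let $\G_j(X)\equiv K_jXK_j$ be the map obtained by keeping only the label $j$. Apply \eqref{eq:filter-upper} to $\G$ with the scalars $\Lambda_0=\Lambda_1=1/2$, and apply \eqref{eq:filter-lower} to $\G_j$. Since $\gamma<1$, we find that
\begin{equation}
Q_\alpha(\G)\leq2^{\alpha-1}<\left[(49/25)^\gamma+(1/25)^\gamma\right]^{\alpha-1}\leq Q_\alpha(\G_j).
\end{equation}
Set $\kappa=1/25$ and $\N\equiv\G_0^{\kappa,d}\oplus\G_1^{\kappa,d}$. By Proposition~\ref{prop:constructions}, we have $H_\alpha(\G^{\kappa,d})<H_\alpha(\N)$ for large $d$.

The channel $\N$ differs from $\G^{\kappa,d}$ only in that it also outputs $j$. Let $\Theta$ measure $J$ before the channel, store the result, and afterward subtract it modulo two from this additional output bit. Then $\Theta(\mathcal{R})=\mathcal{R}$ and $\Theta(\N)=\G^{\kappa,d}\otimes|0\rangle\langle0|$, which has the same entropy as $\G^{\kappa,d}$.
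\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that the R\'enyi entropy of a channel satisfies the axioms of \cite{Gour19} at every order in $(0,1)$, and that it is uncomputable at every order in $(0,1/2)$. The order one half is therefore the exact limit, among positive orders, for the reduction to a bounded reference system in \cite{GW21}. It is also the exact limit for monotonicity under uniformity preserving superchannels.

Several questions remain. Corollary~\ref{cor:pure} does not exclude an algorithm that approximates $\lim_{n\to\infty}\Hp(\N^{\otimes n})/n$, because the saving per channel use in its proof can be arbitrarily small. We do not know whether this limit, or the merging rate $C_\alpha$, is computable. The dimensions of our channels grow with the Turing machine, and it would be interesting to know whether a fixed output dimension suffices. Finally, one can ask whether an explicit entropy function can be uncomputable while being monotone under all uniformity preserving superchannels.

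\appendix

\section{Proof of the uncomputability theorem}\label{app:proof}

In this appendix we prove Theorem~\ref{thm:main}. For a state $\tau$ and Hermitian operators $O$ and $O'$, we write
\begin{equation}
\langle O,O'\rangle_\tau\equiv\Tr\{\tau^{1/2}O\tau^{1/2}O'\},\qquad\Vert O\Vert_\tau\equiv\langle O,O\rangle_\tau^{1/2}=\Vert\tau^{1/4}O\tau^{1/4}\Vert_2.
\end{equation}
This form is real and symmetric, and it is non-negative on pairs of positive semi-definite operators. H\"older's inequality gives
\begin{equation}\label{eq:norms}
\Vert\tau^{1/2}O\tau^{1/2}\Vert_1\leq\Vert O\Vert_\tau\leq\Vert O\Vert_\infty.
\end{equation}

\subsection{Nonlocal games as quadratic optimization problems}

A nonlocal game has finite sets of questions and answers, a distribution $\mu(x,y)$ on pairs of questions, and a rule specifying which pairs of answers win. A strategy consists of a finite-dimensional bipartite state and, for each player, one POVM per question.

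\begin{theorem}[Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY20}]\label{thm:mip}
There is an algorithm that maps each Turing machine to a nonlocal game with rational $\mu$ such that the following holds. If the machine halts, then some strategy with projective measurements on a maximally entangled state wins with probability one. If it does not halt, then every strategy wins with probability at most $1/2$.
\end{theorem}

The perfect strategies are described in \cite{JNVWY20} as projective and consistent. Consistent measurements commute with the reduced state, and so restricting to one of its eigenspaces gives the maximally entangled form stated here.

Suppose that $\J$ is partitioned into $q$ non-empty blocks $\J_x$. We call a POVM $\{\Lambda_j\}_{j\in\J}$ \textit{balanced} if $\sum_{j\in\J_x}\Lambda_j=I/q$ for every $x$.

\begin{proposition}\label{prop:game}
From a Turing machine, one can compute a set $\J$ partitioned into $q\geq2$ blocks, a list $(h_t)_{t\in\Tset}$ of vectors in $\{0,\pm1\}^{\J}$ that is invariant under negation, and rational numbers $a,\delta\in(0,1]$, with the following properties. Let
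\begin{equation}
W(\Lambda,\tau)\equiv\frac{1}{|\Tset|}\sum_t\Vert\Lambda(h_t)\Vert_\tau^2.
\end{equation}
If the machine halts, then $W(\Lambda,\pi)=a$ for some balanced POVM $\Lambda$. If it does not halt, then $W(\Lambda,\tau)\leq a-\delta$ for all balanced POVMs $\Lambda$ and all states $\tau$, in every finite dimension.
\end{proposition}

\begin{proof}
Take the game from Theorem~\ref{thm:mip}, and regard the question sets of the two players as disjoint. Let $q$ be the total number of questions, and let $\J$ be the set of question--answer pairs, with one block for each question. A balanced POVM provides a measurement $\{q\Lambda_j\}_{j\in\J_x}$ for every question $x$. Suppose that the players share the vector $\sum_l\tau^{1/2}|l\rangle\otimes|l\rangle$, that the first uses these measurements, and that the second uses their transposes. Then the answers labeled by $j$ and $j'$ occur with conditional probability $\langle q\Lambda_j,q\Lambda_{j'}\rangle_\tau$. Denote the losing probability of this strategy by $p_{\operatorname{lose}}$. Every strategy on a maximally entangled state arises in this way, with $\tau=\pi$.

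Let $\nu$ be a common denominator for $\mu$, and let $\{e_j\}_j$ be the standard basis of $\mathbb{R}^{\J}$. For each losing pair $(j,j')\in\J_x\times\J_y$, list $\nu\mu(x,y)$ copies of $e_j-e_{j'}$. Then add copies of the vectors $e_j$ until every coordinate is non-zero in exactly $\lambda$ of the listed vectors, for some integer $\lambda\geq1$. Let $\ell\geq\lambda$ be the length of the resulting list. Expanding the squares gives
\begin{equation}
q^2\sum_{t=1}^{\ell}\Vert\Lambda(h_t)\Vert_\tau^2=\lambda\sum_j\Vert q\Lambda_j\Vert_\tau^2-2\nu\,p_{\operatorname{lose}}.
\end{equation}
In each block, $\sum_{j\in\J_x}\Vert q\Lambda_j\Vert_\tau^2\leq\Vert I\Vert_\tau^2=1$, because the cross terms are non-negative. Equality holds for a projective measurement and $\tau=\pi$. The right-hand side therefore equals $\lambda q$ for the perfect strategy of a halting machine, and it is always at most $\lambda q-\nu$ for a non-halting machine. Set $a\equiv\lambda/(\ell q)$ and $\delta\equiv\min\{1,\nu/(\ell q^2)\}$. Finally, append the negatives of all the listed vectors, which does not change the average.
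\end{proof}

\subsection{Two estimates that do not depend on the dimension}

The first estimate compares $\varphi_\theta$ with the quadratic form above. We write $c_\theta\equiv\theta(1-\theta)/2$.

\begin{proposition}\label{prop:estimate}
Let $\theta\in(0,1)$, let $\tau=\sum_kr_k|k\rangle\langle k|$ be a state, and let $O$ be Hermitian with $\Vert O\Vert_\infty<1$. Define $\Delta\equiv1-[\varphi_\theta(\tau,O)+\varphi_\theta(\tau,-O)]/2$. Then
\begin{equation}\label{eq:estimate}
\frac{c_\theta}{2}\Vert O\Vert_\tau^4\leq c_\theta\sum_{k,l}\min\{r_k,r_l\}|O_{kl}|^2\leq\Delta\leq\frac{c_\theta\Vert O\Vert_\tau^2}{1-\Vert O\Vert_\infty^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $dm(u)\equiv\frac{\theta\sin(\pi\theta)}{\pi}u^{\theta-1}du$ on $(0,\infty)$. For $z\geq0$, we have
\begin{equation}\label{eq:integrals}
z^\theta=\int\ln\left(1+\frac zu\right)dm(u),\qquad c_\theta z^\theta=\frac12\int\left(\frac{z}{u+z}\right)^2dm(u).
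\end{equation}
The first identity is a standard integral, and the second follows by differentiating it twice. Set $Y\equiv\tau^{1/\theta}$, with eigenvalues $y_k=r_k^{1/\theta}$, and define
\begin{equation}
O_u\equiv\left(\frac{Y}{u+Y}\right)^{1/2}O\left(\frac{Y}{u+Y}\right)^{1/2}.
\end{equation}
Then $\Vert O_u\Vert_\infty\leq\Vert O\Vert_\infty$ and $\det(u+Y\pm Y^{1/2}OY^{1/2})=\det(u+Y)\det(I\pm O_u)$. Since $\Tr\{Y^\theta\}=1$, the first identity in \eqref{eq:integrals} yields
\begin{equation}
\Delta=-\frac12\int\Tr\{\ln(I-O_u^2)\}\,dm(u).
\end{equation}
Now $z\leq-\ln(1-z)\leq z/(1-z)$ for $z\in[0,1)$. Hence $\Delta_0\leq\Delta\leq\Delta_0/(1-\Vert O\Vert_\infty^2)$, where
\begin{equation}
\Delta_0\equiv\frac12\int\Tr\{O_u^2\}\,dm(u)=\sum_{k,l}|O_{kl}|^2\,\frac12\int\frac{y_ky_l}{(u+y_k)(u+y_l)}\,dm(u).
\end{equation}
The last integrand is at least $[z/(u+z)]^2$ for $z=\min\{y_k,y_l\}$. It is at most the same expression for $z=\sqrt{y_ky_l}$, because $(u+y_k)(u+y_l)\geq(u+\sqrt{y_ky_l})^2$. Together with the second identity in \eqref{eq:integrals} and the formula $\Vert O\Vert_\tau^2=\sum_{k,l}\sqrt{r_kr_l}|O_{kl}|^2$, this proves the last two inequalities in \eqref{eq:estimate}.

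For the first one, the Cauchy--Schwarz inequality gives
\begin{equation}
\Vert O\Vert_\tau^4\leq\Big(\sum_{k,l}\min\{r_k,r_l\}|O_{kl}|^2\Big)\Big(\sum_{k,l}\max\{r_k,r_l\}|O_{kl}|^2\Big),
\end{equation}
and the second factor is at most $2\Tr\{\tau O^2\}\leq2$.
\end{proof}

The second estimate replaces a nearly balanced measurement with a balanced one. It uses the familiar pretty good measurement.

\begin{proposition}\label{prop:rounding}
Let $\tau_{JF}$ be a state, let $P_x\equiv\sum_{j\in\J_x}|j\rangle\langle j|\otimes I_F$, and let $\eta\equiv\max_{x,y}\Vert P_x-P_y\Vert_\tau$. There is a balanced POVM $\Lambda$ on $JF$ such that, for all $h\in[-1,1]^{\J}$,
\begin{equation}
\Vert\hat h\Vert_\tau^2\leq\Vert\Lambda(h)\Vert_\tau^2+4q\sqrt\eta.
\end{equation}
\end{proposition}

\begin{proof}
Define $\omega_j\equiv q\,\tau^{1/2}(|j\rangle\langle j|\otimes I_F)\tau^{1/2}$ and $\sigma_x\equiv\sum_{j\in\J_x}\omega_j$, so that $\Tr\{\sigma_x\}\leq q$. Since $qP_x-I=\sum_y(P_x-P_y)$, it follows from \eqref{eq:norms} that $\Vert\sigma_x-\tau\Vert_1\leq q\eta$. The Powers--St{\o}rmer inequality \cite{PS70} then gives
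\begin{equation}\label{eq:PS}
\Vert\sigma_x^{1/2}-\tau^{1/2}\Vert_2^2\leq\Vert\sigma_x-\tau\Vert_1\leq q\eta.
\end{equation}
For $j\in\J_x$, let $M_j\equiv\sigma_x^{-1/2}\omega_j\sigma_x^{-1/2}$, and add the projection onto the kernel of $\sigma_x$ to one of these operators. Then $\{M_j\}_{j\in\J_x}$ is a POVM and $\sigma_x^{1/2}M_j\sigma_x^{1/2}=\omega_j$. We take $\Lambda_j\equiv M_j/q$.

The operators $O_x\equiv\sum_{j\in\J_x}h(j)M_j$ are contractions, and
\begin{equation}
\tau^{1/2}\big(\hat h-\Lambda(h)\big)\tau^{1/2}=\frac1q\sum_x\left(\sigma_x^{1/2}O_x\sigma_x^{1/2}-\tau^{1/2}O_x\tau^{1/2}\right).
\end{equation}
By \eqref{eq:PS}, each term in the sum has trace norm at most $\sqrt{q\eta}\,(\sqrt q+1)\leq2q\sqrt\eta$. The same bound therefore holds for the left-hand side. Since $\Vert\hat h+\Lambda(h)\Vert_\infty\leq2$, we conclude that
\begin{equation}
\Vert\hat h\Vert_\tau^2-\Vert\Lambda(h)\Vert_\tau^2=\langle\hat h-\Lambda(h),\hat h+\Lambda(h)\rangle_\tau\leq4q\sqrt\eta,
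\end{equation}
as claimed.
\end{proof}

\subsection{Bounds for the map associated with a machine}

Fix $\alpha\in(0,1/2)$, so that $\gamma=\alpha/(1-\alpha)\in(0,1)$ and $c_\gamma>0$. Given the data of Proposition~\ref{prop:game}, set
\begin{equation}
\eta_0\equiv\left(\frac{\delta}{16q}\right)^2,\qquad\zeta\equiv\frac{c_\gamma\eta_0^4}{4q^2}\in(0,1),
\end{equation}
and choose a rational $\varepsilon>0$ with $\varepsilon^2\leq\min\{\delta/8,\zeta/2\}$. Let $\Sset$ be the set of all $q^2$ ordered pairs of blocks, and let $\mathbf{1}_x$ be the indicator vector of $\J_x$. Define $\G$ by \eqref{eq:filter} with
\begin{equation}\label{eq:choice}
g_{(x,y)}\equiv\frac{24}{25}(\mathbf{1}_x-\mathbf{1}_y),\qquad f_t\equiv\varepsilon h_t.
\end{equation}
Both families are invariant under negation. The diagonal entries of the filters $K_j$ belong to $\{5/7,1,5\}$, and so $\G$ has a rational Choi matrix.

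\begin{proposition}\label{prop:gap}
Define
\begin{equation}
Q_-\equiv|\Tset||\Sset|^{\alpha-1}\left[1-c_\alpha\varepsilon^2a\right],\qquad Q_+\equiv|\Tset||\Sset|^{\alpha-1}\left[1-c_\alpha\varepsilon^2(a-\delta/2)\right],
\end{equation}
so that $0<Q_-<Q_+$. If the machine halts, then $Q_\alpha(\G)\leq Q_-$. If it does not halt, then $Q_\alpha(\G)\geq Q_+$.
\end{proposition}

\begin{proof}
Suppose that the machine halts, and let $\Lambda$ be balanced with $W(\Lambda,\pi)=a$. Then $\Lambda(g_s)=0$ for all $s$, and so \eqref{eq:filter-upper} applies. For $\tau=\pi$, the middle inequality in \eqref{eq:estimate} reads $c_\alpha\Vert O\Vert_\pi^2\leq\Delta$. Pairing each $f_t$ with its negative, we obtain
\begin{equation}
\frac{1}{|\Tset|}\sum_t\varphi_\alpha(\pi,\Lambda(f_t))\leq1-c_\alpha\varepsilon^2W(\Lambda,\pi)=1-c_\alpha\varepsilon^2a.
\end{equation}
This proves that $Q_\alpha(\G)\leq Q_-$.

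Now suppose that the machine does not halt, in which case $a\geq\delta$. Let $\tau_{JF}$ be any state, and define
\begin{equation}
\Phi_{\Tset}\equiv\frac{1}{|\Tset|}\sum_t\varphi_\alpha(\tau,\hat f_t),\qquad\Phi_{\Sset}\equiv\frac{1}{|\Sset|}\sum_s\varphi_\gamma(\tau,\hat g_s),\qquad w\equiv\frac{1}{|\Tset|}\sum_t\Vert\hat h_t\Vert_\tau^2\leq1.
\end{equation}
By \eqref{eq:filter-lower}, it suffices to show that
\begin{equation}\label{eq:goal}
\Phi_{\Tset}\,\Phi_{\Sset}^{\alpha-1}\geq1-c_\alpha\varepsilon^2(a-\delta/2).
\end{equation}
The upper bound on $\Delta$ in \eqref{eq:estimate} gives
\begin{equation}\label{eq:numerator}
\Phi_{\Tset}\geq1-\frac{c_\alpha\varepsilon^2w}{1-\varepsilon^2}\geq1-c_\alpha\varepsilon^2(w+\delta/4),
\end{equation}
where we used $w/(1-\varepsilon^2)\leq w+2\varepsilon^2$. Let $\eta$ be as in Proposition~\ref{prop:rounding}. A pair of blocks that attains $\eta$ occurs in $\Sset$ in both orders, and $2(24/25)^4\geq1$. Hence $\sum_s\Vert\hat g_s\Vert_\tau^4\geq\eta^4$. The lower bound on $\Delta$ in \eqref{eq:estimate}, now with $\theta=\gamma$, gives $\Phi_{\Sset}\leq1-c_\gamma\eta^4/(2q^2)$. Since $(1-z)^{\alpha-1}\geq1+z/2$ for $z\in[0,1)$, we arrive at
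\begin{equation}\label{eq:denominator}
\Phi_{\Sset}^{\alpha-1}\geq1+\frac{c_\gamma\eta^4}{4q^2}.
\end{equation}

There are two cases. If $\eta\leq\eta_0$, then Propositions~\ref{prop:rounding} and \ref{prop:game} imply that
\begin{equation}
w\leq a-\delta+4q\sqrt{\eta_0}=a-3\delta/4.
\end{equation}
Then \eqref{eq:goal} follows from \eqref{eq:numerator} and $\Phi_{\Sset}^{\alpha-1}\geq1$. If $\eta>\eta_0$, then \eqref{eq:numerator} gives $\Phi_{\Tset}\geq1-\varepsilon^2\geq1-\zeta/2$, because $c_\alpha\leq1/8$. Combining this with \eqref{eq:denominator}, we find that
\begin{equation}
\Phi_{\Tset}\,\Phi_{\Sset}^{\alpha-1}\geq(1-\zeta/2)(1+\zeta)\geq1,
\end{equation}
which again implies \eqref{eq:goal}.
\end{proof}

\subsection{The entropy of a channel decides the halting problem}

It remains to turn $\G$ into a channel and to widen the gap.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
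Because $\alpha$ is computable, we can find a suitable $\varepsilon$ from the machine, write down $\G$, and compute $Q_\pm$ to any precision. By \eqref{eq:choice}, we have $\Vert K_j\Vert_\infty^2\leq25$ and $\sum_t(1+f_t(j))=|\Tset|$. Thus $\kappa\equiv1/(25|\Tset|)$ is admissible in \eqref{eq:completion}. Find an integer $d$ such that $\kappa^\alpha d^{1-\alpha}(Q_+-Q_-)>1$, and let $\N_0\equiv\G^{\kappa,d}$. This is a rational channel. The numbers
\begin{equation}
b_-\equiv\frac{\log_2(\kappa^\alpha d^{1-\alpha}Q_-+1)}{1-\alpha},\qquad b_+\equiv\frac{\log_2(\kappa^\alpha d^{1-\alpha}Q_+)}{1-\alpha}
\end{equation}
are computable from the machine and satisfy $b_-<b_+$. By \eqref{eq:H-Q}, \eqref{eq:completion-bounds}, and Proposition~\ref{prop:gap}, we have $H_\alpha(\N_0)\leq b_-$ if the machine halts, and $H_\alpha(\N_0)\geq b_+$ if it does not.

Search for integers $n\geq1$ and $k$ such that $nb_-+1<k<nb_+-1$. They exist because $b_-<b_+$. If $k\geq0$, let $\N$ be the tensor product of $\N_0^{\otimes n}$ with the identity channel on $k$ qubits. If $k<0$, let it be the tensor product of $\N_0^{\otimes n}$ with the preparation of $|k|$ maximally mixed qubits. In either case $\N$ is rational, and Propositions~\ref{prop:additive} and \ref{prop:states} give
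\begin{equation}
H_\alpha(\N)=nH_\alpha(\N_0)-k.
\end{equation}
This is at most $-1$ if the machine halts and at least $1$ if it does not.
\end{proof}

\end{document}
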